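# On the effect of the signature matrix on the condition numbers for the indefinite least squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The indefinite least squares (ILS) problem and the linear least squares (LLS) problem with the same data differ only by a signature matrix $J$. In this paper, we ask how much $J$ can improve the conditioning. For the normwise condition numbers of the whole solution, taken with the same weights, we prove that
$$(1-\sin\theta)\,\kappa_{2ILS}\le\kappa_{2LLS}\le(1+\sin\theta)\,\kappa_{2ILS},$$
where $\theta$ is the largest angle between the ranges of $A$ and $JA$. Both constants are optimal for every $\theta$. Hence no signature with $A^TJA$ positive definite gains more than a factor 2. For the partial condition number of $L^Tx$, the gain is at most $\chi+2$, where $\chi=\|A^\dagger\|_2\|L\|_2/\|L^TA^\dagger\|_2$. If $L$ has orthonormal columns, the supremum of the gain over the problems with a prescribed $A^TA$ is at least $\chi/\sqrt2$. For consistent systems in $n$ unknowns whose solution has no zero entry, the componentwise condition numbers satisfy $\kappa_{cLLS}\le2n^{5/2}\kappa_{cILS}^{\,n-1}$, and the exponent is optimal. For $n\ge3$, the mixed condition numbers admit no such bound. Finally, under the genericity condition and with unit weights, we compare the partial normwise condition number of the total least squares problem with those of the LLS problem and of its own ILS formulation.

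*AMS classification:* 65F20, 65F35, 15A12, 15A60

*Keywords:* Indefinite least squares problem; Total least squares problem; Partial condition number; Mixed and componentwise condition number; Principal angle

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $J=\mathrm{diag}(I_p,-I_q)$ with $p+q=m$. The indefinite least squares (ILS) problem is
$$\mathrm{ILS:}\qquad\min_{x\in\mathbb R^n}\,(b-Ax)^TJ(b-Ax).\tag{1.1}$$
We always assume that $M=A^TJA$ is positive definite, so that (1.1) has the unique solution $x=M^{-1}A^TJb$. Then $A$ has full column rank, and the linear least squares (LLS) problem with the same data has the unique solution $x_0=A^\dagger b$. Here $A^\dagger$ is the Moore–Penrose inverse. Below, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $X\preceq Y$ means that $Y-X$ is positive semidefinite.

The problem was introduced by Chandrasekaran, Gu and Sayed [4], with applications to the total least squares (TLS) problem and to $H^\infty$ smoothing. Bojanczyk, Higham and Patel [3] gave a first order perturbation bound. Mixed and componentwise condition numbers were derived in [6, 11]. Li and Wang [10] obtained the partial condition numbers, that is, the condition numbers of $L^Tx$, for general norms and weights. Their formulas contain those for the LLS problem [1, 5, 8] and lead to those for the TLS problem [2]. Related formulas for a constrained problem appear in [12].

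These works evaluate the condition number for a given $J$. In this paper, we fix the data and ask how the condition number depends on $J$. In particular, *can an ILS problem be much better conditioned than the LLS problem with the same data?*

If only $b$ is perturbed, the answer is no by the Gauss–Markov theorem, since $M^{-1}A^TJ$ is a left inverse of $A$. If $A$ is perturbed, the two problems have different solutions and residuals. Moreover, the two terms in the derivative with respect to $A$ are orthogonal for the LLS problem but can cancel for the ILS problem. Grcar [9], whose work is the closest to ours, showed that this cancellation can make the bound of [3] an arbitrarily large overestimate. So a comparison of the known upper bounds does not answer the question. We are not aware of an earlier comparison of the exact condition numbers.

We show that the answer depends on the kind of condition number. For the normwise condition number of the whole solution, the gain is less than 2, and 2 is the best constant. For a partial condition number, the possible gain is governed by the size of $L^TA^\dagger$. For the componentwise condition number of a consistent system, there is a sharp power law with exponent $n-1$. For the mixed condition number with $n\ge3$, there is no bound.

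Section 2 collects the notation and proves a matrix inequality. Section 3 treats the normwise condition numbers, and Section 4 the mixed and componentwise ones. The TLS problem is considered in Section 5. Section 6 contains extremal examples, and Section 7 concludes the paper.

## 2 Preliminaries

Put $H=A^TA$, $P=AA^\dagger$, $r=b-Ax$ and $r_0=b-Ax_0$. Then
$$M\preceq H,\qquad A^TJr=0,\qquad x_0=x+A^\dagger r,\qquad r_0=(I-P)r.\tag{2.1}$$

Let $l\in\mathbb R^n$ and $w=M^{-1}l$. Differentiating $A^TJ(b-Ax)=0$ shows that the gradients of $l^Tx$ with respect to $A$ and $b$ are $JG(w)$ and $JAw$, where
$$G(w)=rw^T-Awx^T.$$

As in [10], a perturbation of the data is measured by $(\|\Delta A\|_F^2/\Psi^2+\|\Delta b\|^2/\beta^2)^{1/2}$, and the change in $L^Tx$ by its norm divided by $\xi$. *The same positive numbers $\Psi,\beta,\xi$ are used for both problems.* The ratio of the two condition numbers then depends on these numbers only through $\beta/\Psi$, so we take $\Psi=\xi=1$. We also allow $\beta=0$, which means that $b$ is not perturbed.

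For $L\in\mathbb R^{n\times k}$, the partial normwise condition number of [10, Theorem 3.2] is given by
$$\kappa_{2ILS}(L)^2=\max_{\|c\|=1}\left(\|G(w)\|_F^2+\beta^2\|Aw\|^2\right),\qquad w=M^{-1}Lc.\tag{2.2}$$
For $J=I$, this becomes
$$\kappa_{2LLS}(L)^2=\max_{\|c\|=1}\left(\|r_0\|^2\|H^{-1}Lc\|^2+(\|x_0\|^2+\beta^2)\|A^{\dagger T}Lc\|^2\right).\tag{2.3}$$
We omit $L$ when $L=I_n$.

**Definition 2.1.** The angle $\theta\in[0,\pi/2)$ of the ILS problem (1.1) is defined by $\cos\theta=\lambda_{\min}(H^{-1}M)$.

Let $Q=AH^{-1/2}$ and $T=Q^TJQ=H^{-1/2}MH^{-1/2}$. The columns of $Q$ are orthonormal and $\cos\theta\,I\preceq T\preceq I$. Thus $\theta$ is the largest principal angle between the ranges of $A$ and $JA$. Since $Q^TJ(I-P)JQ=I-T^2$ and $r=J(I-P)Jr$, we have
$$\|PJ(I-P)\|=\sin\theta,\qquad\|Pr\|\le\sin\theta\,\|r\|,\qquad\|Pr\|\le\tan\theta\,\|r_0\|.\tag{2.4}$$
Since $AM^{-1}=QT^{-1}H^{-1/2}$ and $A^{\dagger T}=QH^{-1/2}$, we also have
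$$\|A^{\dagger T}l\|\le\|AM^{-1}l\|\le\|A^{\dagger T}l\|/\cos\theta.\tag{2.5}$$

Multiplying $A$ and $b$ by the same positive number changes (2.2) and (2.3) by the same factor. We may therefore assume that the smallest singular value of $A$ is 1, and we then call the problem *normalized*. In this case $\|Aw\|\ge\|w\|$ for all $w$, there is a unit vector $u$ with $Hu=u$, and
$$\kappa_{2LLS}^2=\|x_0\|^2+\|r_0\|^2+\beta^2.\tag{2.6}$$
Moreover, by (2.1),
$$\begin{bmatrix}x_0\\r_0\end{bmatrix}=\begin{bmatrix}x\\0\end{bmatrix}+Cr,\qquad C=\begin{bmatrix}A^\dagger\\I-P\end{bmatrix},\qquad\|C\|\le1.\tag{2.7}$$

For any $w\ne0$, put $\alpha=1/\|w\|$, $v=\alpha w$ and $g=G(w)v$. Then $r=\alpha g+(v^Tx)Av$, and (2.7) gives
$$\begin{bmatrix}x_0\\r_0\end{bmatrix}=\begin{bmatrix}x+(v^Tx)v\\0\end{bmatrix}+\alpha Cg.\tag{2.8}$$
This identity expresses the LLS solution and residual through a gradient of the ILS problem. The next lemma will control the angle between its two terms.

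**Lemma 2.2.** *Let the problem be normalized, and let $Hu=u$ with $\|u\|=1$. If at most one eigenvalue of $M$, counted with multiplicity, is less than $1$, then*
$$u^TM^{-1}H^{-1}Mu\ge1.$$

*Proof.* Put $D=I-H^{-1}$, $E=I-T$ and $\omega=T^{-1}u$. Then $0\preceq D\preceq I$, $0\preceq E\preceq I$ and $Du=0$. From $H^{1/2}u=u$, we get
$$u^TM^{-1}H^{-1}Mu=\omega^TH^{-1}Tu=1+\omega^TDEu.$$
If $Eu=0$, we are done. Otherwise $u^TE\omega=u^T(T^{-1}-I)u\ge u^TEu>0$. Put
$$\gamma=\frac{u^TE\omega}{u^TEu}>0,\qquad y=\omega-\gamma u,$$
so that $u^TEy=0$ and $Dy=D\omega$.

The matrix $D-E=H^{-1/2}(M-I)H^{-1/2}$ has at most one negative eigenvalue. Also $u^T(D-E)u<0$ and $u^T(D-E)y=0$. Hence $y^TEy\le y^TDy$, for otherwise $D-E$ would be negative definite on a plane.

Since $E\omega=\omega-u$, we have $\gamma Eu=\omega-u-Ey$. Using $D^2\preceq D$ and $E^2\preceq E$, we obtain
$$\gamma\,\omega^TDEu=y^TDy-(Dy)^T(Ey)\ge y^TDy-(y^TDy)^{1/2}(y^TEy)^{1/2}\ge0.\qquad\square$$

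## 3 The normwise condition numbers of the ILS and LLS problems

We begin with the whole solution.

**Theorem 3.1 (2-norm).** *For every ILS problem (1.1) and every $\beta\ge0$,*
$$(1-\sin\theta)\,\kappa_{2ILS}\le\kappa_{2LLS}\le(1+\sin\theta)\,\kappa_{2ILS}.\tag{3.1}$$

*Proof.* Normalize the problem and write $s=\sin\theta$.

*The left inequality.* Let $w=M^{-1}l$ and $y=A^\dagger r$. By (2.1),
$$G(w)=r_0w^T+\left(Ayw^T+Awy^T-Awx_0^T\right),$$
and the two summands are orthogonal. We have $\|w\|\le\|Aw\|$ and, by (2.4), $\|y\|\le\|Ay\|\le\tan\theta\,\|r_0\|$. With $\zeta=(\|x_0\|^2+\beta^2)^{1/2}$, it follows that
$$\|G(w)\|_F^2+\beta^2\|Aw\|^2\le\|Aw\|^2\left(\|r_0\|^2+(\zeta+2\tan\theta\,\|r_0\|)^2\right).$$
The matrix $\left[\begin{smallmatrix}1&2\tan\theta\\0&1\end{smallmatrix}\right]$ has norm $(1+s)/\cos\theta$. So (2.5) and (2.6) give, for every $L$,
$$\kappa_{2ILS}(L)\le\frac{1+s}{\cos^2\theta}\,\|L^TA^\dagger\|\,\kappa_{2LLS}=\frac{\|L^TA^\dagger\|}{1-s}\,\kappa_{2LLS}.\tag{3.2}$$
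Taking $L=I_n$ proves the left inequality.

*The right inequality, Case 1: at least two eigenvalues of $M$ are less than $1$.* The span of two corresponding orthogonal eigenvectors contains a unit vector $w$ with $w^Tx=0$. Since $0<\|Mw\|\le1$, (2.2) gives
$$\kappa_{2ILS}^2\ge\|r\|^2+(\|x\|^2+\beta^2)\|Aw\|^2\ge\|r\|^2+\|x\|^2+\beta^2.$$
By (2.4), $\|A^\dagger r\|\le s\|r\|$. Hence (2.6) and (2.7) yield
$$\kappa_{2LLS}^2\le\|x\|^2+2s\|x\|\|r\|+\|r\|^2+\beta^2\le(1+s)\,\kappa_{2ILS}^2,$$
which is stronger than required.

*The right inequality, Case 2: at most one eigenvalue of $M$ is less than $1$.* Take $w=M^{-1}u$, and define $\alpha,v,g$ as in (2.8). From $\|w\|\ge u^TM^{-1}u\ge1$ and $M\succeq\cos\theta\,I$, we have
$$\cos\theta\le\alpha\le1.$$

Write $x=-tv+\alpha h$ with $h^Tv=0$. Then $G(w)=gv^T-Avh^T$. Also $\alpha g=r+tAv$, so $A^TJg=tu$. Consequently
$$Jg=tAu+z\qquad\text{with}\qquad A^Tz=0.$$
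As $\|Au\|=1$, $\|Av\|\ge1$ and $\|Aw\|\ge1$, (2.2) implies
$$\kappa_{2ILS}^2\ge t^2+\|z\|^2+\|h\|^2+\beta^2.\tag{3.3}$$

Put $f=CJAu$ and $Z=CJ(I-P)$. Then (2.8) reads
$$V:=\begin{bmatrix}x_0\\r_0\end{bmatrix}=\begin{bmatrix}-2tv+\alpha h\\0\end{bmatrix}+\alpha tf+\alpha Zz.$$
Let $y\in\mathbb R^{n+m}$ be a unit vector, let $y_1$ consist of its first $n$ entries, and put $a_1=v^Ty_1$ and $a_2=f^Ty$. Then
$$y^TV=t(\alpha a_2-2a_1)+\alpha h^T(I-vv^T)y_1+\alpha z^TZ^Ty.$$
The Cauchy–Schwarz inequality gives
$$(y^TV)^2\le(t^2+\|h\|^2+\|z\|^2)\,(\Phi_1+\alpha^2\Phi_2),\tag{3.4}$$
where
$$\Phi_1=(4-\alpha^2)a_1^2-4\alpha a_1a_2+\alpha^2a_2^2,\qquad\Phi_2=\|y_1\|^2+\|Z^Ty\|^2.$$

We first bound $\Phi_2$. We have $\|Z\|\le1$, and the upper block $A^\dagger J(I-P)$ of $Z$ has norm at most $s$ by (2.4). So, for all $c_1\in\mathbb R^n$ and $c_2\in\mathbb R^m$,
$$\left\|\begin{bmatrix}c_1\\0\end{bmatrix}+Zc_2\right\|^2\le\|c_1\|^2+2s\|c_1\|\|c_2\|+\|c_2\|^2\le(1+s)(\|c_1\|^2+\|c_2\|^2).$$
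Passing to the transpose gives $\Phi_2\le1+s$.

Next we bound $\Phi_1$. The inner product of the unit vector $[v^T,0]^T$ with $f$ is
$$\tau=v^TH^{-1}Mu=\alpha\,u^TM^{-1}H^{-1}Mu.$$
Lemma 2.2 and $\|f\|\le1$ show that $\alpha\le\tau\le1$. Append the entry $(1-\|f\|^2)^{1/2}$ to $f$, and append a zero to $y$ and to $[v^T,0]^T$. This makes $f$ a unit vector without changing $a_1$, $a_2$ or $\tau$. Thus $\Phi_1$ is a quadratic form in $y$ whose nonzero eigenvalues are those of
$$\begin{bmatrix}4-\alpha^2&-2\alpha\\-2\alpha&\alpha^2\end{bmatrix}\begin{bmatrix}1&\tau\\\tau&1\end{bmatrix}.$$
This product has trace $4(1-\alpha\tau)$ and determinant $-\alpha^4(1-\tau^2)$. Hence
$$\Phi_1\le2(1-\alpha\tau)+\sqrt{4(1-\alpha\tau)^2+\alpha^4(1-\tau^2)}.$$
The right side is nonincreasing for $\tau\in[\alpha,1]$. At $\tau=\alpha$ it equals $s_1(1+s_1)^2$, where $s_1=(1-\alpha^2)^{1/2}\le s$. Therefore
$$\Phi_1+\alpha^2\Phi_2\le s_1(1+s_1)^2+(1-s_1^2)(1+s)=(1+s_1)^2+(1-s_1^2)(s-s_1)\le(1+s)^2.$$
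Maximizing (3.4) over $y$ and using (2.6) and (3.3), we obtain
$$\kappa_{2LLS}^2=\|V\|^2+\beta^2\le(1+s)^2\kappa_{2ILS}^2.\qquad\square$$

**Remark 3.2.** Example 6.1 shows that both constants in (3.1) are optimal for every $\theta$. Thus the choice $J=I$ is within a factor 2 of the best among all diagonal matrices $J$ with entries $\pm1$ and $A^TJA$ positive definite, and 2 cannot be lowered. The role of $J=I$ is essential. In a problem that is already indefinite, one more negative sign can improve the conditioning by an arbitrary factor (Example 6.2).

**Remark 3.3.** If $Q_q$ consists of the last $q$ rows of an orthonormal basis of the range of $A$, then $\cos\theta=1-2\|Q_q\|^2$. So (3.1) gives lower and upper bounds for $\kappa_{2ILS}$ from the LLS solution, its residual and two singular values; compare [10, Remark 5.1]. If each condition number is divided by the norm of its own nonzero solution, the ratio $\kappa_{2LLS}/\kappa_{2ILS}$ acquires the factor $\|x\|/\|x_0\|$.

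We now turn to a linear function of the solution. For $L\ne0$, define
$$\chi=\frac{\|A^\dagger\|\,\|L\|}{\|L^TA^\dagger\|}.$$
This number depends only on $H$ and $L$, and $1\le\chi\le\|A\|\|A^\dagger\|$.

**Theorem 3.4 (Partial 2-norm).** *Let $\beta\ge0$. For every ILS problem (1.1) and every $L\ne0$,*
$$\frac{1-\sin\theta}{\chi}\,\kappa_{2ILS}(L)\le\kappa_{2LLS}(L)\le(\chi+2)\,\kappa_{2ILS}(L).\tag{3.5}$$
*Conversely, fix a positive definite $H$ and an $L$ with orthonormal columns. Then the supremum of $\kappa_{2LLS}(L)/\kappa_{2ILS}(L)$ over the ILS problems with $A^TA=H$, $b\ne0$, $p=n+1$ and $q=n$ is at least $\chi/\sqrt2$.*

*Proof.* Normalize the problem, and scale $L$ so that $\|L^TA^\dagger\|=1$. Then $\chi=\|L\|$. Choose $l=Lc$ with $\|c\|=1$ and $l^TH^{-1}l=1$. Since $\|l\|\le\chi$ and $M^{-1}\succeq H^{-1}$,
$$\|H^{-1}l\|\ge1/\chi,\qquad\|M^{-1}l\|\ge1/\chi.$$
Also $\|H^{-1}L\|\le1$. Hence (2.3) and (2.6) give
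$$\kappa_{2LLS}/\chi\le\kappa_{2LLS}(L)\le\kappa_{2LLS}.\tag{3.6}$$
Together with (3.2), this proves the left inequality of (3.5).

For the right one, let $w=M^{-1}l$. By (2.1), $G(w)^TJA^{\dagger T}l=-x$, so $\|x\|\le\|G(w)\|_F$. In (2.8) we have $\alpha\le\chi$, and therefore
$$(\|x_0\|^2+\|r_0\|^2)^{1/2}\le2\|x\|+\chi\|g\|\le(\chi+2)\|G(w)\|_F.$$
By (2.5), $\|Aw\|\ge1$. Thus $\kappa_{2LLS}\le(\chi+2)\kappa_{2ILS}(L)$, and (3.6) completes the proof of (3.5).

For the converse, it suffices to treat $\beta=0$, since the other cases follow on replacing $b$ by $tb$ and letting $t\to\infty$. Assume $\lambda_{\min}(H)=1$, and put $h_0=\|L^TH^{-1}L\|=\chi^{-2}$, so that $LL^T\preceq h_0H$. Take $h>h_0$. For small $\varepsilon>0$, define
$$M=h^{-1}LL^T+\varepsilon(I-LL^T),\qquad A=\begin{bmatrix}((H+M)/2)^{1/2}\\0_{1\times n}\\((H-M)/2)^{1/2}\end{bmatrix}.$$
Then $M$ and $H-M$ are positive definite, $A^TA=H$, $A^TJA=M$ and $M^{-1}L=hL$. Whenever $A^TJb=0$, we have $x=0$ and $\kappa_{2ILS}(L)=h\|b\|$. We use two such vectors $b$.

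First, let $b$ be the coordinate vector of the zero row of $A$. Then $\kappa_{2LLS}(L)=\|H^{-1}L\|\ge\|L^Tu\|$. The ratio is at least $\|L^Tu\|/h$.

Second, let $b=J(I-P)JAu$. Then
$$u^Tx_0=\|b\|^2=1-u^TMH^{-1}Mu\ge1-u^TMu\ge1-\varepsilon-\|L^Tu\|^2/h,$$
and $b\ne0$ because $u^TMu<1$. By (2.3), $\kappa_{2LLS}(L)\ge h_0^{1/2}\|x_0\|$. The ratio is at least $h_0^{1/2}\|b\|/h$.

The squares of these two lower bounds add up to at least $(1-\varepsilon)h_0/h^2$. This tends to $\chi^2$ as $\varepsilon\to0$ and then $h\to h_0$. $\square$

**Remark 3.5.** For the $i$th component of the solution, $\chi$ is $\|A^\dagger\|$ divided by the norm of the $i$th row of $A^\dagger$. So the components that can gain much from a signature are those which, in the LLS problem, are far less sensitive to $b$ than the whole solution.

## 4 The mixed and componentwise condition numbers of the ILS and LLS problems

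These condition numbers are relative to the solution. We therefore compare them on consistent systems $b=Ax$, for which both problems have the same solution. Assume that $x$ has no zero entry, and put $d=|A||x|+|b|$, with absolute values taken entrywise. Since $r=0$, [10, Theorem 3.8] gives
$$\kappa_{mILS}=\frac{\big\|\,|M^{-1}A^T|\,d\,\big\|_\infty}{\|x\|_\infty},\qquad\kappa_{cILS}=\max_i\frac{(|M^{-1}A^T|\,d)_i}{|x_i|}.\tag{4.1}$$
Replacing $M$ by $H$ gives $\kappa_{mLLS}$ and $\kappa_{cLLS}$.

**Theorem 4.1 ($\infty$-norm).** *Consider the ILS problems (1.1) with $b=Ax$ and no zero entry in $x$.*

1. *Every such problem satisfies $\kappa_{cLLS}\le2n^{5/2}\,\kappa_{cILS}^{\,n-1}$.*
2. *For each $n\ge2$, there are such problems with $\kappa_{cILS}$ arbitrarily large and $\kappa_{cLLS}\ge(\kappa_{cILS}/25)^{n-1}$.*
3. *For each $n\ge3$, there are such problems with $\kappa_{mILS}\le10$ and $\kappa_{mLLS}$ arbitrarily large.*

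*Proof.* Parts 2 and 3 are proved in Example 6.3. For part 1, note that column scaling of $A$ changes neither componentwise condition number. So assume that all entries of $x$ equal 1. If $a_j^T$ is the $j$th row of $A$, then $\|a_j\|_1\le d_j\le2\|a_j\|_1$.

Define two norms on $\mathbb R^n$ by
$$N(l)=d^T|AM^{-1}l|,\qquad N_0(l)=d^T|AH^{-1}l|,$$
with unit balls $\mathcal B$ and $\mathcal B_0$. With $e_i$ the coordinate vectors, $\kappa_{cILS}=\max_iN(e_i)$ and $\kappa_{cLLS}=\max_iN_0(e_i)$. Since $\mathcal B_0=HM^{-1}\mathcal B$ and $\det T\le\cos\theta$,
$$\operatorname{vol}\mathcal B_0\ge\operatorname{vol}\mathcal B/\cos\theta.\tag{4.2}$$

Let $l_*$ be a unit eigenvector for the largest eigenvalue of $H$. We have $\|d\|\le2\sqrt n\|A\|_F\le2n\|A\|$, so (2.5) gives $N(l_*)\le2n/\cos\theta$. Some entry of $l_*$, say the $i$th, has modulus at least $n^{-1/2}$. The ball $\mathcal B$ contains the convex hull of the points $\pm\frac{\cos\theta}{2n}l_*$ and $\pm e_j/\kappa_{cILS}$, $j\ne i$. Hence
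$$\operatorname{vol}\mathcal B\ge\frac{2^n}{n!}\cdot\frac{\cos\theta}{2n^{3/2}\kappa_{cILS}^{\,n-1}}.\tag{4.3}$$

On the other hand, $l=A^T(AH^{-1}l)$ implies $\|l\|_1\le N_0(l)$. Choose $j$ with $N_0(e_j)=\kappa_{cLLS}$. Every chord of $\mathcal B_0$ parallel to $e_j$ has length at most $2/\kappa_{cLLS}$. The orthogonal projection of $\mathcal B_0$ along $e_j$ lies in the unit ball of the 1-norm in $\mathbb R^{n-1}$. Hence
$$\operatorname{vol}\mathcal B_0\le\frac{2}{\kappa_{cLLS}}\cdot\frac{2^{n-1}}{(n-1)!}.\tag{4.4}$$
Combining (4.2)–(4.4) proves part 1. $\square$

## 5 Connections with the TLS problem

Let $m>n$ and $\beta=1$. Let $\sigma$ be the smallest singular value of $[A,b]$, and assume the genericity condition that $\sigma$ is less than the smallest singular value of $A$. The TLS solution is $\widetilde x=\widetilde M^{-1}A^Tb$ with $\widetilde M=H-\sigma^2I$. It solves the ILS problem with data
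$$\begin{bmatrix}A\\\sigma I_n\end{bmatrix},\qquad\begin{bmatrix}b\\0\end{bmatrix},\qquad\begin{bmatrix}I_m&0\\0&-I_n\end{bmatrix}.\tag{5.1}$$
In [10, Section 5], the partial condition number $\kappa_{2TLS}(L)$ is recovered by letting $\sigma$ vary with $A$ and $b$. A general ILS solver treats all entries of the first two arrays in (5.1) as independent data. We denote the corresponding condition number (2.2) by $\widetilde\kappa_{2ILS}(L)$.

**Theorem 5.1.** *Under these assumptions, for every $L$,*
$$\kappa_{2LLS}(L)\le\kappa_{2TLS}(L)\le\widetilde\kappa_{2ILS}(L)\le\sqrt{\tfrac32+4\|\widetilde x\|^2}\;\kappa_{2TLS}(L),$$
*where $\kappa_{2LLS}(L)$ refers to the data $(A,b)$. The last factor is optimal for every value of $\|\widetilde x\|$.*

*Proof.* Put $\eta=1+\|\widetilde x\|^2$ and $\widetilde r=b-A\widetilde x$. The vector $[\widetilde x^T,-1]^T$ is a right singular vector of $[A,b]$ for $\sigma$. Therefore $A^T\widetilde r=-\sigma^2\widetilde x$ and $\|\widetilde r\|^2=\sigma^2\eta$. Baboulin and Gratton [2] proved that $\kappa_{2TLS}(L)^2=\|L^T\widetilde M^{-1}K_1\widetilde M^{-1}L\|$, where
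$$K_1=\eta(H+\sigma^2I)-2\sigma^2\widetilde x\widetilde x^T=\eta\widetilde M+2\sigma^2(\eta I-\widetilde x\widetilde x^T).$$

Since $x_0=(I-\sigma^2H^{-1})\widetilde x$, we have $\|x_0\|\le\|\widetilde x\|$. Also $\|r_0\|^2\le\|\widetilde r\|^2=\sigma^2\eta$. Thus
$$\widetilde M^{-1}K_1\widetilde M^{-1}\succeq\eta\widetilde M^{-1}\succeq\eta H^{-1}+\eta\sigma^2H^{-2}\succeq(1+\|x_0\|^2)H^{-1}+\|r_0\|^2H^{-2}.$$
By (2.3), this proves the first inequality.

The residual of (5.1) is $[\widetilde r^T,-\sigma\widetilde x^T]^T$. Expanding (2.2) gives $\widetilde\kappa_{2ILS}(L)^2=\|L^T\widetilde M^{-1}K_2\widetilde M^{-1}L\|$, where
$$K_2=\eta\widetilde M+\sigma^2\left((4\eta-1)I+4\widetilde x\widetilde x^T\right).$$
The matrices $2(\eta I-\widetilde x\widetilde x^T)$ and $(4\eta-1)I+4\widetilde x\widetilde x^T$ have the eigenvalues $2$ and $8\eta-5$ along $\widetilde x$. On its orthogonal complement they have the eigenvalues $2\eta$ and $4\eta-1$. As $\eta\ge1$, it follows that
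$$K_1\preceq K_2\preceq(4\eta-\tfrac52)K_1,$$
which proves the other two inequalities.

For optimality, let $n=1$, $L=1$ and $\sigma,\delta>0$, and prescribe $\widetilde x$. Choose the data so that $[A,b]^T[A,b]=\sigma^2I+\delta(I-zz^T)$, where $z=\eta^{-1/2}[\widetilde x,-1]^T$. Then $\widetilde M=\delta/\eta$, and $K_2/K_1\to4\eta-\frac52$ as $\delta\to0$. $\square$

**Remark 5.2.** Golub and Van Loan [7] concluded from their perturbation analysis that the TLS problem is worse conditioned than the LLS problem. The first inequality above establishes this for the exact condition number of every linear function of the solution. In contrast with Theorem 3.4, no component gains.

## 6 Examples

**Example 6.1.** Let $\beta=0$, $J=\mathrm{diag}(1,-1)$ and $A=[\cos\frac\theta2,\ \sin\frac\theta2]^T$, so that $H=1$ and $M=\cos\theta$. For $b=[1,\pm1]^T$, we find
$$x=\frac1{\cos\frac\theta2\pm\sin\frac\theta2},\qquad\kappa_{2ILS}=\frac{\|b-2xA\|}{\cos\theta}=\frac{\sqrt2}{1\pm\sin\theta},\qquad\kappa_{2LLS}=\sqrt2.$$
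So each inequality in (3.1) can be an equality. The problem with the upper sign is the one Grcar used to exhibit cancellation [9, Section 3.2]. Theorem 3.1 shows that it is extremal among problems of all sizes.

For any $p\ge n$ and $q\ge1$, adjoin to $A$ a diagonal block $tI_{n-1}$ on positive rows, then add zero rows, and extend $b$ by zeros. For large $t$, this changes neither $\theta$ nor the two condition numbers. For $\beta>0$, the same ratios are approached by scaling up $b$.

**Example 6.2.** Let $\beta=0$, $0<\varphi<\pi/2$, $0<\varepsilon<1$ and
$$A=[\,1+\varepsilon,\ (1-\varepsilon)\cos\varphi,\ (1-\varepsilon)\sin\varphi\,]^T,\qquad b=[\,1,\ \cos\varphi,\ \sin\varphi\,]^T.$$
For $J=\mathrm{diag}(1,-1,-1)$, we have $M=4\varepsilon$, $x=1/2$ and $\kappa_{2ILS}=\sqrt2/4$. For $J=\mathrm{diag}(1,-1,1)$ and $\varepsilon\to0$, we have $M\to2\sin^2\varphi$, $x\to1$ and $\kappa_{2ILS}\to\sqrt2/(2\sin^2\varphi)$. Thus the second negative sign improves the conditioning by a factor tending to $2/\sin^2\varphi$, which is unbounded as $\varphi\to0$.

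**Example 6.3.** Let $n\ge2$, let $F\in\mathbb R^{(n-1)\times n}$ have the rows $e_i^T-e_{i+1}^T$, and put
$$B=\begin{bmatrix}I_n\\F\\F\end{bmatrix},\qquad J=\mathrm{diag}(I_{2n-1},-I_{n-1}).$$
Then $B^TJB=I$. The matrix $B^TB=I+2F^TF$ is tridiagonal, with diagonal $(3,5,\dots,5,3)$ and off-diagonal entries $-2$. By Hadamard's inequality, the $(n,1)$ entry of its inverse is
$$\frac{2^{n-1}}{\det(B^TB)}\ge\frac12\left(\frac25\right)^{n-1}.$$

Take $A=BS$, $b=By$ and $x=S^{-1}y$, where $S$ is a positive diagonal matrix and $y$ is a positive vector. The entries of $d$ are $2y_i$ in the first block and $2\max(y_i,y_{i+1})$ in the other two. Hence
$$S_{ii}\,(|M^{-1}A^T|d)_i=2y_i+4\sum_{|j-i|=1}\max(y_i,y_j),\qquad S_{nn}\,(|H^{-1}A^T|d)_n\ge\left(\frac25\right)^{n-1}y_1.$$
The second relation uses only the first row of $A$.

Let $t\ge1$. With $S=I$ and $y_i=t^{n-i}$, (4.1) gives
$$4t\le\kappa_{cILS}\le4t+6\le10t,\qquad\kappa_{cLLS}\ge(2t/5)^{n-1}.$$
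This proves part 2 of Theorem 4.1. For instance, $t=5$ gives $\kappa_{cILS}\le26$ and $\kappa_{cLLS}\ge2^{n-1}$.

For $n\ge3$, take $S=\mathrm{diag}(t,t,1,\dots,1)$ and $y=[t,1,\dots,1]^T$. Then $\|x\|_\infty=1$, and
$$\kappa_{mILS}\le10,\qquad\kappa_{mLLS}\ge(2/5)^{n-1}t.$$
This proves part 3. In both families $\cos\theta\ge1/9$, so the gain does not require $\theta$ to approach $\pi/2$.

## 7 Conclusion

This paper compares the exact condition numbers of the ILS and LLS problems with the same data. With common weights, the normwise condition numbers of the whole solution satisfy the sharp inequality $|\kappa_{2LLS}-\kappa_{2ILS}|\le\sin\theta\,\kappa_{2ILS}$. So the cancellation in the ILS derivative, however severe, gains at most a factor 2 over the LLS problem. Larger gains are possible for partial condition numbers, and they are determined up to constants when $L$ has orthonormal columns. On consistent systems with no zero entry in the solution, the componentwise condition numbers obey a sharp power law, while the mixed ones obey no such bound for $n\ge3$. For a generic TLS problem with unit weights, no linear function of the solution is better conditioned in the normwise sense than in the LLS problem. Structured perturbations, and componentwise comparisons for inconsistent systems, have not been treated here.

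## References

[1] M. Arioli, M. Baboulin, S. Gratton, A partial condition number for linear least squares problems, SIAM J. Matrix Anal. Appl. 29 (2007) 413–433.

[2] M. Baboulin, S. Gratton, A contribution to the conditioning of the total least-squares problem, SIAM J. Matrix Anal. Appl. 32 (2011) 685–699.

[3] A. Bojanczyk, N. J. Higham, H. Patel, Solving the indefinite least squares problem by hyperbolic QR factorization, SIAM J. Matrix Anal. Appl. 24 (2003) 914–931.

[4] S. Chandrasekaran, M. Gu, A. H. Sayed, A stable and efficient algorithm for the indefinite linear least-squares problem, SIAM J. Matrix Anal. Appl. 20 (1998) 354–362.

[5] F. Cucker, H. Diao, Y. Wei, On mixed and componentwise condition numbers for Moore–Penrose inverse and linear least squares problems, Math. Comp. 76 (2007) 947–963.

[6] H.-A. Diao, T.-Y. Zhou, Backward error and condition number analysis for the indefinite linear least squares problem, arXiv:1612.06655.

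[7] G. H. Golub, C. F. Van Loan, An analysis of the total least squares problem, SIAM J. Numer. Anal. 17 (1980) 883–893.

[8] S. Gratton, On the condition number of linear least squares problems in a weighted Frobenius norm, BIT 36 (1996) 523–530.

[9] J. F. Grcar, Unattainability of a perturbation bound for indefinite linear least squares problems, arXiv:1004.4921.

[10] H. Li, S. Wang, On the partial condition numbers for the indefinite least squares problem, arXiv:1605.05164.

[11] H. Li, S. Wang, H. Yang, On mixed and componentwise condition numbers for indefinite least squares problem, Linear Algebra Appl. 448 (2014) 104–129.

[12] M. Samar, A. Shahkoor, A note on condition numbers for generalized inverse $C_A^{\ddagger}$ and their statistical estimation, arXiv:2601.08553.
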